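# Near-optimal triangulation of spatio-temporal Bayesian networks by minimum cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close minimum cuts can come to the best triangulation of a Bayesian network that extends along $d\ge2$ axes, such as time and one or more directions of space. Chopin and Wuillemin (2010) derived an elimination order from a minimum *interface* between past and future, but did not compare it with the optimum. We measure a triangulation by its *width*, the logarithm of the size of its largest clique table.

We first give a polynomial-time approximation scheme for the optimal width, built from minimum $s$–$t$ cuts. It applies to networks that occupy a constant fraction of a lattice cube of fixed dimension, have bounded density, range and cardinalities, and are locally connected outside a set of surface order. It needs neither periodicity nor an excluded minor.

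We then consider any fixed connected template unrolled on a growing cube, and find the best possible asymptotic lower bound on the optimal width in terms of the $d$ minimum interfaces. It follows that sliding the lightest interface is asymptotically optimal when $d=2$, and within a sharp factor $4/3$ when $d=3$.

## 1 Introduction

A reaction spreading through a medium, the traffic on a road and the readings of a sensor field all vary over space as well as over time. In a dynamic Bayesian network (dBN) for such a process, the variables sit on a lattice with one axis for time and $d-1$ axes for space. Junction tree inference requires a triangulation of the moral graph, and its cost is exponential in the width of this triangulation. Minimizing the width is NP-hard (Arnborg et al., 1987).

The usual approach for dBNs is constrained elimination (Kjærulff, 1995; Darwiche, 2001). One chooses an interface, that is, a set of variables separating the past from the future, and slides it through the network. Bilmes and Bartels (2003) searched for the best interface in exponential time, and Chopin and Wuillemin (2010) found it by minimum cuts. The guarantees in these works are upper bounds on the cliques created. They leave open how much an unconstrained order could gain, and whether a nearly optimal order can be found efficiently.

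In this paper we answer both questions for large networks of fixed dimension $d\ge2$.

* For the locally connected lattice networks of Definition 1, and for every fixed $\varepsilon>0$, minimum cuts give a triangulation of width at most $1+\varepsilon$ times the optimum, in polynomial time (Theorem 1). The structure and the cardinalities may change from site to site.
* For a fixed connected template unrolled on a growing cube, the optimal width is asymptotically between $c_d$ and $1$ times the weight of the lightest interface (Theorem 2 and Corollary 1). Here $c_2=1$, $c_3=3/4$, $c_4=2/3$, and every $c_d$ is best possible.

The main obstacle is that a clique of a junction tree can separate three parts of the graph, whereas a cut separates two. We show that at a suitable scale, most of the lattice sees only two of the three parts. A clique is then worth half the sum of three cuts, up to a small error.

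Section 2 defines the networks and their interfaces. Section 3 recalls what is known about their triangulation. Section 4 presents the approximation scheme, Section 5 analyses the minimum interface, and Section 6 concludes.

## 2 Spatio-temporal Bayesian networks

We work with the moral graph $G$, whose vertex set $V$ is the set of variables. The *weight* $w(v)$ is the base-2 logarithm of the cardinality of $v$, and $w(S)=\sum_{v\in S}w(v)$. We allow any positive real weights. In algorithmic statements they are rational, which rounding achieves with arbitrarily small relative error. The *width* of a triangulation is the largest weight of a clique, and $\omega(G)$ is the least possible width. With unit weights, $\omega(G)$ is the treewidth plus one.

Let $[N]=\{0,\dots,N-1\}$. Points of $\mathbb Z^d$ are called *sites*, and distances between sites are measured in the maximum norm. A *lattice edge* joins two sites that differ by one in a single coordinate. Throughout, $d\ge2$.

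**Definition 1.** A *$(d,\Lambda)$-lattice network* of side $N$ is a weighted graph, given with an assignment of its variables to sites of $[N]^d$, such that:

1. all weights lie in $[1/\Lambda,\Lambda]$, each site holds at most $\Lambda$ variables, and at least $N^d/\Lambda$ sites are occupied;
2. the sites of adjacent variables are at distance at most 1;
3. all but at most $\Lambda N^{d-1}$ occupied sites are *regular*. An occupied site is regular if its $2d$ lattice neighbours are occupied, and any two variables on these $2d+1$ sites are joined by a path of at most $\Lambda$ edges.

Dependencies of any bounded range fit this definition after merging small cubes of sites. The exceptions in condition 3 allow for borders, holes and cracks. We write $C$ for positive constants that depend only on $d$ and $\Lambda$ and may change from line to line.

**Definition 2.** A *template* is a weighted graph $G_\infty$ on $\mathbf X\times\mathbb Z^d$, with $\mathbf X$ finite, which is invariant under translations and satisfies condition 2. It is *connected* if $G_\infty$ is connected. Its *unrolling* $G_N$ is the subgraph induced on the sites $[N]^d$.

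The unrollings of a connected template are lattice networks with $\Lambda$ independent of $N$, because all irregular sites lie within bounded distance of the border. A box with sides $a_1N,\dots,a_dN$ is also an unrolling, namely of the template obtained by merging boxes with sides $a_1,\dots,a_d$ into single sites.

### 2.1 The notion of interface

**Definition 3.** The *cylinder* along axis $i$ is the subgraph of $G_\infty$ induced on the sites whose coordinates other than $x_i$ lie in $[N]$. An *interface* is a finite set of its variables that, for some $T$, meets every path in the cylinder from $x_i\le-T$ to $x_i\ge T$. We denote by $I_i(N)$ the minimum weight of an interface.

When axis $i$ is read as time, this is the minimum interface of Chopin and Wuillemin (2010).

We also need separators of arbitrary shape. Let $\mathcal E$ consist of all edges of $G$ and all singletons $\{v\}$. We call its members *elements*, and place each element at the lexicographically first site of its variables. In a lattice network each occupied site carries between 1 and $C$ elements.

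For $A\subseteq\mathcal E$, let $\bar A=\mathcal E\setminus A$ and let $V(A)$ be the set of variables occurring in $A$. The *boundary* of $A$ is $\partial A=V(A)\cap V(\bar A)$. The function $w(\partial A)$ is symmetric and submodular. The boundary $\partial\mathbf A$ of a partition $\mathbf A$ of $\mathcal E$ is the union of the boundaries of its parts. A *tripartition* has three parts, possibly empty. We normalize by setting

$$c(S)=\frac{w(S)}{N^{d-1}},\qquad \operatorname{vol}(A)=\frac{|A|}{|\mathcal E|},\qquad \operatorname{dist}(A,B)=\operatorname{vol}(A\triangle B).$$

**Lemma 1.** *In a lattice network, let $\mathbf A$ be a partition of $\mathcal E$ and let $X\supseteq\partial\mathbf A$. Call an occupied site* dirty *if it is irregular or within distance $\Lambda+1$ of a variable of $X$, and* clean *otherwise. There are at most $C(1+c(X))N^{d-1}$ dirty sites. The elements placed at a clean site and at its lattice neighbours all belong to the same part.*

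*Proof.* The count follows from Definition 1. Given two such elements, take from each a variable at its site, and join these variables by a path of at most $\Lambda$ edges. The path avoids $X$, so all elements that meet it lie in one part. □

A tripartition $\mathbf A$ has a *site colouring* $g:\mathbb Z^d\to\{1,2,3\}$. An occupied site takes the index of the part containing one chosen element placed there, and an empty site takes colour 1. Let $\operatorname{per}(g)$ count the lattice edges whose ends have different colours. With $X=\partial\mathbf A$, each such edge has a dirty end. Hence

$$\operatorname{per}(g)\le C(1+c(\partial\mathbf A))N^{d-1}.\tag{1}$$

## 3 Exact inference and complexity

The smallest junction tree of $G$ has between $2^{\omega(G)}$ and $|V|\,2^{\omega(G)}$ clique table entries. Thus $\omega(G)$ is essentially the exponent of the cost of junction tree inference.

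For general graphs, treewidth has no polynomial-time approximation scheme unless P = NP (Bonnet, 2024). Computing it exactly is NP-hard even on induced subgraphs of the three-dimensional grid (Bodlaender et al., 2025). For treewidth $k$, Feige et al. (2008) obtain a ratio $O(\sqrt{\log k})$ in polynomial time. Korhonen and Lokshtanov (2023) obtain $1+\varepsilon$, but in time exponential in $k$. Constant ratios are known for planar graphs (Seymour and Thomas, 1994) and graphs with an excluded minor (Feige et al., 2008). Lattice networks can contain arbitrarily large complete minors, already for $d=2$.

For cubic grids, the pathwidth is known (see Otachi and Suda, 2011). The published lower bounds on their treewidth that we know of lose a constant factor when $d\ge3$; see, for example, Buchin et al. (2024).

We use the standard fact that $\omega(G)$ is the least possible maximum bag weight of a tree decomposition. A *hierarchy* on a finite set is obtained by splitting it in two repeatedly until only singletons remain. The sets that appear are its *clusters*. We identify the split of $P$ into $P_1,P_2$ with the tripartition $\mathbf P=(P_1,P_2,\bar P)$. There is a hierarchy on $\mathcal E$ such that

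$$w(\partial\mathbf P)\le\omega(G)\quad\text{for every split }\mathbf P.\tag{2}$$

Indeed, attach each element as a leaf to a bag containing it in an optimal decomposition. Root the tree, make it binary by duplicating bags, and discard branches without elements. A variable that occurs in two branches at a node belongs to the bag of that node.

We also use the edge-isoperimetric inequality (Bollobás and Leader, 1991b). A finite set $S\subset\mathbb Z^d$ is left by at least $|S|^{1-1/d}/C$ lattice edges. The same holds inside a cube, counting only edges of the cube, if $S$ contains at most half of its sites.

**Proposition 1.** *Every lattice network satisfies $N^{d-1}/C\le\omega(G)\le M_0N^{d-1}$, where $M_0=2\Lambda^2$.*

*Proof.* For the upper bound, take the unions of two consecutive slices as bags.

For the lower bound we may assume that $N$ is large. Fix an integer $r$. There is a union $X$ of at most $r$ bags of an optimal decomposition such that every component of $G-X$ has at most $|V|/r$ variables. To find it, repeatedly select a lowest bag whose subtree contains more than $|V|/r$ remaining variables, and discard those variables.

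Suppose $c(X)\le1$. Partition the elements according to the component of $G-X$ that they meet, with one more part for those contained in $X$. By Lemma 1, there are at most $CN^{d-1}$ dirty sites, and so at least $N^d/(2\Lambda)$ clean ones. Each lattice component of clean sites has at most $\Lambda N^d/r$ sites, and the lattice edges leaving it end at dirty sites. The isoperimetric inequality then gives at least $r^{1/d}N^{d-1}/C$ dirty sites. This is impossible when $r$ is a large enough constant. Hence $r\,\omega(G)\ge w(X)>N^{d-1}$. □

Slice-by-slice elimination is therefore optimal up to a factor depending on $d$ and $\Lambda$. This factor multiplies the exponent of the cost, and our aim is to bring it down to $1+\varepsilon$.

## 4 Minimum cut triangulation

**Theorem 1.** *For all $d\ge2$, $\Lambda\ge1$ and $\varepsilon>0$, a triangulation of a $(d,\Lambda)$-lattice network $G$ of width at most $(1+\varepsilon)\,\omega(G)$ can be computed in time $f(d,\Lambda,\varepsilon)\,n^{O(1)}$. Here $n$ is the input size and the exponent is an absolute constant.*

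We first relate cliques to cuts. We then reduce the problem to a constant number of blocks, and finally lift a solution on the blocks to the whole network. In this section all thresholds may depend on $d$ and $\Lambda$.

### 4.1 From one clique to three cuts

The first lemma says that at some scale, the rarest of three colours is locally negligible. It is a quantitative counterpart of the fact that almost every boundary point of a partition of finite perimeter touches only two parts (Ambrosio et al., 2000). Choosing a scale by counting repeated colour changes along lines follows an idea of Cheeger et al. (2011).

**Lemma 2.** *Let $g:\mathbb Z^d\to\{1,2,3\}$ equal 1 outside a finite set, and let $L_0,J$ be positive integers. For some $L\in\{L_0,2L_0,\dots,2^{J-1}L_0\}$, the cubes $Q_z=Lz+[2L]^d$ satisfy*

$$\sum_{z\in\mathbb Z^d}\min_k|g^{-1}(k)\cap Q_z|\le CJ^{-1/(d+1)}L\operatorname{per}(g).$$

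*Proof.* Extend $g$ to $\mathbb R^d$ by making it constant on each cube $x+[0,1)^d$, and regard $Q_z$ as a solid cube. Call a pair $(x,h)$ *bad* if $g(x)$ differs from both $g(x-h)$ and $g(x+h)$. Let $b(h)$ be the measure of the set of $x$ for which $(x,h)$ is bad. Let $D(h)$ be the measure of $\{x:g(x)\ne g(x+h)\}$. Then

$$D(h)\le\|h\|_1\operatorname{per}(g),\qquad b(h)\le2D(h)-D(2h).$$

The first bound follows by moving along one axis at a time. The second follows by comparing the colours of $x-h$, $x$ and $x+h$.

Let $\beta(R)$ and $\Delta(R)$ be the averages of $b$ and $D$ over $[-R,R]^d$. We obtain

$$\frac{\beta(R)}R\le2\left(\frac{\Delta(R)}R-\frac{\Delta(2R)}{2R}\right).$$

Sum this over $R=12L$ for the $J$ candidate values of $L$. The sum telescopes and is at most $2d\operatorname{per}(g)$. We can thus fix $L$ with $\beta(12L)\le CL\operatorname{per}(g)/J$.

Put $s=2L$, and let $m_z$ be the density of the rarest colour in $Q_z$. Draw $p_0,q_1,q_2,q_3$ independently and uniformly in $Q_z$. Set $q_{i+3}=q_i$, and define successive reflections by

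$$h_i=q_i-p_{i-1},\qquad p_i=q_i+h_i\qquad(1\le i\le6).$$

A product of three point reflections is a point reflection, so $p_6=p_0$.

With probability at least $m_z^2/9$, the points $q_1,q_2,q_3$ have distinct colours and $g(p_0)=g(q_2)$. To see this, ask that $p_0$ and $q_2$ take the most frequent colour. On this event some pair $(q_i,h_i)$ is bad. Otherwise, starting from $g(p_0)\ne g(q_1)$, induction gives $g(p_i)=g(q_i)$ for all $i\ge1$, and then $g(p_6)=g(q_3)\ne g(p_0)$.

Since $h_{i+1}=q_{i+1}-q_i-h_i$, all the $h_i$ lie in $[-6s,6s]^d$. Given $q_1,q_2,q_3$, each $h_i$ is uniform in a cube of side $s$. So $(q_i,h_i)$ has density at most $s^{-2d}$. Each point belongs to $2^d$ cubes $Q_z$, and summing over $z$ yields

$$\sum_zm_z^2s^d\le C\beta(6s)\le CL\operatorname{per}(g)/J.$$

Let $\eta=J^{-d/(d+1)}$. By this bound, the cubes with $m_z>\eta$ contribute at most $CL\operatorname{per}(g)/(\eta J)$ to $\sum_zm_zs^d$. In any other cube, the isoperimetric inequality bounds $m_zs^d$ by $C\eta^{1/d}s$ times the number of lattice edges of the cube with differently coloured ends. These cubes contribute at most $C\eta^{1/d}L\operatorname{per}(g)$. Both contributions are of the required size. □

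We use this to divide the network into three zones, with part $k$ almost absent from zone $k$.

**Lemma 3.** *For all $M,\delta>0$ there is $\gamma>0$ such that the following holds for large $N$. Given a tripartition $\mathbf A$ with $c(\partial\mathbf A)\le M$ and a set $D\subseteq\mathcal E$ with $\operatorname{vol}(D)\le\gamma$, one can compute in polynomial time a tripartition $\mathbf U$ for which*

$$R=D\cup\bigcup_k(A_k\cap U_k),\qquad W=\partial\mathbf U\cap\big(V(R)\cup\partial\mathbf A\big)$$

*satisfy $\operatorname{vol}(R)\le\delta$ and $c(W)\le\delta$.*

*Proof.* Apply Lemma 2 to the site colouring of $\mathbf A$, with $L_0=\lceil2^{-J}N\rceil$. For $N\ge2^J$ we have $2^{-J}N\le L\le N$. Let $k(z)$ be the rarest colour of $Q_z$.

Let $R^*$ consist of $D$, the elements at dirty sites, and the elements at sites of $Q_z$ with colour $k(z)$, for all $z$. By Lemmas 1 and 2 and inequality (1),

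$$\frac{|R^*|}{LN^{d-1}}\le\theta:=C(1+M)\left(2^J\gamma+2^J/N+J^{-1/(d+1)}\right).$$

Choose $a\in[L]$ uniformly. Put in $U_{k(z)}$ all elements placed in the cell $(a,\dots,a)+Lz+[L]^d$. This cell lies in $Q_z$, so $R\subseteq R^*$. Also $\partial\mathbf A\subseteq V(R^*)$, since its variables lie on dirty sites.

The elements containing a given variable lie in a single cell with probability at least $1-2d/L$. As $R^*$ does not depend on $a$, some $a$ gives $c(W)\le C\theta$. Moreover $\operatorname{vol}(R)\le C\theta$. Choose $J$ large, then $\gamma$ small and $N$ large. The algorithm tries all candidates for $L$ and $a$. □

**Lemma 4.** *For all $M,\delta>0$ there is $\gamma\in(0,\delta]$ such that, for large $N$, every tripartition $\mathbf A$ has the following properties.*

*(a) If $c(\partial\mathbf A)\le M$, there are sets $B_k\subseteq A_k$ with $\operatorname{dist}(A_k,B_k)\le\delta$ and*

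$$\sum_kc(\partial B_k)\le2c(\partial\mathbf A)+3\delta.$$

*(b) Given sets $B_k$ with $c(\partial B_k)\le M$ and $\operatorname{dist}(A_k,B_k)\le\gamma$, one can compute in polynomial time a tripartition $\mathbf K$ with $\operatorname{dist}(A_k,K_k)\le\delta$ and*

$$c(\partial\mathbf K)\le\tfrac12\sum_kc(\partial B_k)+\delta.$$

*Proof.* Given zones $\mathbf U$, let $V_k$ be the set of variables all of whose elements lie in $U_k$. The sets $V_1,V_2,V_3,\partial\mathbf U$ partition $V$.

(a) Apply Lemma 3 with $D=\emptyset$, and set $B_k=A_k\setminus U_k$. This set agrees with $A_k$ outside $R$, so $\operatorname{dist}(A_k,B_k)\le\delta$ and $\partial B_k\cap\partial\mathbf U\subseteq W$. A variable of $V_j$ is never in $\partial B_j$. It is in another $\partial B_k$ only if it is in $\partial\mathbf A$. So the sum counts variables of $W$ at most three times, other variables of $\partial\mathbf A$ at most twice, and nothing else.

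(b) Let $\mathbf A'=(B_1,\ B_2\setminus B_1,\ \overline{B_1\cup B_2})$ and $D=\bigcup_k(A_k\triangle B_k)$. Then $c(\partial\mathbf A')\le2M$ and $\operatorname{vol}(D)\le3\gamma$. For small $\gamma$, Lemma 3 applies to $\mathbf A'$ and $D$.

For each $k$, name the other two indices $i,j$ so that $c(\partial B_i\cap V_k)\le c(\partial B_j\cap V_k)$. Put $U_k\cap B_i$ in $K_i$, and put $U_k\setminus B_i$ in $K_j$. Outside $R$, the partitions $\mathbf K,\mathbf A',\mathbf A$ agree. This gives the distance bound and shows that $\partial\mathbf K\cap\partial\mathbf U\subseteq W$. Finally,

$$c(\partial\mathbf K\cap V_k)=c(\partial B_i\cap V_k)\le\tfrac12\sum_lc(\partial B_l\cap V_k).$$

Summing over $k$ completes the proof. □

### 4.2 Finding the best hierarchy of blocks

Fix a penalty $\lambda\ge1$. For $A\subseteq\mathcal E$ define

$$F(A)=\min_{B\subseteq\mathcal E}\big\{c(\partial B)+\lambda\operatorname{dist}(A,B)\big\}.$$

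This is one minimum $s$–$t$ cut, by the usual splitting of nodes. Give each variable $v$ an arc $v_{\rm in}\to v_{\rm out}$ of capacity $c(\{v\})$. Give each element $e$ a node, with infinite arcs $e\to v_{\rm in}$ and $v_{\rm out}\to e$ for $v\in e$. Add arcs of capacity $\lambda/|\mathcal E|$ from the source to $A$ and from $\bar A$ to the sink. If instead the source is tied to $X$ and the sink to $\bar Y$ by infinite arcs, the same network minimizes $c(\partial Z)$ over $X\subseteq Z\subseteq Y$.

Directly from its definition, $F$ is symmetric, subadditive under unions and $\lambda$-Lipschitz for $\operatorname{dist}$. It also satisfies $F(A)\le c(\partial A)$.

**Definition 4.** Let $m\le N$ and $s=\lceil N/m\rceil$. The *blocks* are the nonempty sets of elements placed in the cubes $sz+[s]^d$, for $z\in[m]^d$. In a hierarchy on the blocks, the *cost* of a split $\mathbf P$ is $\frac12\sum_kF(P_k)$. We denote by $\Omega_{\lambda,m}(G)$ the minimum, over these hierarchies, of the largest cost of a split.

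Computing this value and an optimal hierarchy takes at most $2^{m^d}$ minimum cuts, whatever the value of $N$.

**Lemma 5.** *For $P\subseteq\mathcal E$, let $\hat P$ be the union of the blocks that have more than half of their elements in $P$. Then $\operatorname{dist}(P,\hat P)\le C(1+c(\partial P))/m$.*

*Proof.* Use the site colouring of $(P,\bar P,\emptyset)$. In the cube of a block, the number of sites of the rarer of the two colours is at most $Cs$ times the number of lattice edges with differently coloured ends. Each element of the corresponding part in this block lies on one of those sites or on a dirty site. Now

$$|P\triangle\hat P|=\sum_b\min(|b\cap P|,|b\setminus P|),$$

where the sum is over blocks. The claim follows from Lemma 1 and (1). □

**Proposition 2.** *For all $\lambda\ge1$ and $\varepsilon>0$, if $m$ and then $N$ are large enough, then $\Omega_{\lambda,m}(G)\le\omega(G)/N^{d-1}+\varepsilon$.*

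*Proof.* Write $\omega^*=\omega(G)/N^{d-1}\le M_0$, and take a hierarchy on $\mathcal E$ satisfying (2). Every cluster has $F(P)\le\omega^*$. By Lemma 4(a), every split satisfies

$$\tfrac12\sum_kF(P_k)\le\omega^*+\tfrac32(1+\lambda)\delta.$$

Choose $\delta$ so that the last term is at most $\varepsilon/2$. Let $\eta=C/m$ bound both the volume of a block and $\operatorname{dist}(P,\hat P)$ for every cluster $P$.

We imitate each split $P=P_1\cup P_2$ on the blocks. The sets $\hat P_1,\hat P_2$ are disjoint subsets of $\hat P$. First split $\hat P$ into $\hat P_1$ and $\hat P\setminus\hat P_1$. The three parts are within $2\eta$ of $P_1,P_2,\bar P$, so the cost is at most $\omega^*+\varepsilon/2+3\lambda\eta$.

Then split off one block at a time from $\hat P\setminus\hat P_1$ until $\hat P_2$ remains. Every intermediate set is within $3\eta$ of $P_2$, so these splits cost at most $\omega^*+4\lambda\eta$.

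Omit splits with an empty child. Since $\hat{\mathcal E}=\mathcal E$, and a singleton rounds to at most one block, the result is a hierarchy on the blocks. It suffices to have $4\lambda\eta\le\varepsilon/2$. □

### 4.3 Building the elimination order

The cuts computed for different clusters must now be assembled into one decomposition. We adapt the uncrossing arguments of Robertson and Seymour (1991) and Bellenbaum and Diestel (2002).

An *arrangement* is a tree with at least two nodes, together with a map from $\mathcal E$ to its leaves. The *bag* of a node $t$ consists of the variables $v$ such that $t$ lies in the smallest subtree containing the images of all elements that contain $v$. These bags form a tree decomposition of $G$.

**Lemma 6.** *Suppose a leaf $\ell$ holds the set $X$. Let $Z\supseteq X$ satisfy $c(\partial Z)\le c(\partial Z')$ whenever $X\subseteq Z'\subseteq Z$. Moving all of $Z$ to $\ell$ does not increase the weight of the bag of any node other than $\ell$.*

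*Proof.* Let $t\ne\ell$ have bag $S$ before the move and $S'$ after it. Let $P$ be the set of elements initially sent to the branch at $t$ that contains $\ell$. We claim that every variable $v$ satisfies

$$[v\in S']+[v\in\partial(P\cap Z)]\le[v\in S]+[v\in\partial Z].$$

* If no element at $v$ is in $Z$, both boundary terms vanish and membership in the bag is unchanged.
* If all are in $Z$, then $v\notin S'$, and $v\in\partial(P\cap Z)$ implies $v\in\partial P\subseteq S$.
* If $v\in\partial Z\setminus S$, its elements are all in $P$ or all outside $P$. So one term on the left vanishes.
* If $v\in\partial Z\cap S$, the right side equals 2.

Sum with weights. Since $X\subseteq P\cap Z\subseteq Z$, we get $c(S')\le c(S)$. □

Fix a bound $\xi>0$. A *certificate* for $A\subseteq\mathcal E$ is an arrangement with a distinguished leaf, its root, such that the root holds no element of $A$ and every other bag $S$ has $c(S)\le\xi$. Call $A$ *light* if it has a certificate.

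The empty set is light, and so is every subset of a light set. A set $\{e\}$ is light if $c(e)\le\xi$. A certificate for $\mathcal E$ has an empty root bag, so it gives a triangulation of width at most $\xi N^{d-1}$.

**Lemma 7.** *If $\mathbf K$ is a tripartition with $c(\partial\mathbf K)\le\xi$, and $K_1,K_2$ are light, then $K_1\cup K_2$ is light.*

*Proof.* Start with a star whose leaves hold $K_1,K_2,K_3$, the third leaf being the root. Its central bag is $\partial\mathbf K$. Treat the first two leaves in turn, as follows.

Let the leaf $\ell$ currently hold $X\subseteq K_i$. Take a certificate for $K_i$, whose root $r$ holds a set $Y$ disjoint from $X$. Choose $Z$ minimizing $c(\partial Z)$ over $X\subseteq Z\subseteq\bar Y$. Move $Z$ to $\ell$ in the current arrangement, and move $\bar Z$ to $r$ in the certificate. Lemma 6 applies to both moves.

Now identify $\ell$ with $r$. Place the elements of $Z$ as in the certificate, and the others as in the current arrangement. The identified node has bag $\partial Z$, and no other bag changes. Since $\partial X$ was contained in the central bag, $c(\partial Z)\le c(\partial X)\le\xi$.

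After both leaves are treated, the root holds a subset of $K_3$ and all other bags meet the bound. □

The next lemma lets us move a boundary across a small volume at a small cost. It is a discrete analogue of interpolation in the min-max theory of minimal surfaces (Pitts, 1981). Its usefulness depends on $d\ge2$.

**Lemma 8.** *There is a constant $C_1=C_1(d,\Lambda)$ with the following property. If $A$ is light and*

$$\max\{c(\partial A),c(\partial A')\}+C_1\operatorname{dist}(A,A')^{1-1/d}\le\xi,$$

*then $A'$ is light.*

*Proof.* Assume $D=A\triangle A'$ is nonempty, and let $L=\lceil|D|^{1/d}\rceil$. As in Lemma 3, shift a grid of cells of side $L$ so that at most $C|D|/L$ variables of $V(D)$ have elements in different cells. List $\mathcal E$ cell by cell, and within each cell by increasing first coordinate.

Let $H$ be an initial segment of this list. A variable of $\partial H$ either has elements in different cells, or lies in one of three consecutive slices of the current cell. Hence

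$$c(\partial H\cap V(D))\le C\,\frac{|D|/L+L^{d-1}}{N^{d-1}}\le\eta:=C\operatorname{vol}(D)^{1-1/d}.$$

Choose $Z$ minimizing $c(\partial Z)$ over $A\cap A'\subseteq Z\subseteq A\cup A'$. For $Y\in\{A,A'\}$ form

$$Y_1=(Z\cap H)\cup(Y\setminus H),\qquad Y_2=(Y\cap H)\cup(Z\setminus H).$$

On the elements at a variable outside $\partial H\cap V(D)$, the pair $Y_1,Y_2$ agrees with the pair $Y,Z$ in some order. Therefore

$$c(\partial Y_1)+c(\partial Y_2)\le c(\partial Y)+c(\partial Z)+2\eta.$$

Both $Y_1$ and $Y_2$ lie between $A\cap A'$ and $A\cup A'$. By the choice of $Z$, each term on the left is thus at most $c(\partial Y)+2\eta$.

Letting $H$ grow leads from $A$ to $Z$, and then from $Z$ to $A'$, one element at a time. Removing an element preserves lightness. To add $e$ to the current set $S$, apply Lemma 7 to $(S,\{e\},\overline{S\cup\{e\}})$, whose boundary is contained in $\partial S\cup e$. Since $c(e)\le2\Lambda N^{1-d}\le C\operatorname{vol}(D)^{1-1/d}$, a large enough $C_1$ suffices. □

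**Proposition 3.** *For every $\varepsilon>0$ there is $\lambda$ such that the following holds when $m$ and then $N$ are large enough. If $\Omega=\Omega_{\lambda,m}(G)$ is at most $M_0+1$, a triangulation of width at most $(\Omega+\varepsilon)N^{d-1}$ can be computed in polynomial time.*

*Proof.* Put $M=M_0+1$ and $\xi=\Omega+\varepsilon$. Choose $\delta$ with $\delta+C_1(2\delta)^{1-1/d}\le\varepsilon$. Take $\gamma$ from Lemma 4, and let $\lambda=\lceil M/\gamma\rceil$. Take $m$ so large that there are at least two blocks and each has volume at most $\delta$.

For each cluster $P$ of an optimal hierarchy of blocks, let $B(P)$ attain $F(P)$. In particular, $B(\mathcal E)=\mathcal E$. By symmetry and subadditivity, each of the three values $F(P_k)$ in a split is at most the cost of the split. So

$$c(\partial B(P))\le\Omega,\qquad\operatorname{dist}(P,B(P))\le\Omega/\lambda\le\gamma.$$

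We prove from the leaves upwards that $B(P)$ is light. If $P$ is a block, then $B(P)$ is within $2\delta$ of the empty set, and Lemma 8 applies.

Suppose $P$ splits into $P_1,P_2$. Apply Lemma 4(b) to $(P_1,P_2,\bar P)$ and the sets $B(P_1),B(P_2),\overline{B(P)}$. It gives $\mathbf K$ with $c(\partial\mathbf K)\le\Omega+\delta$. For $i=1,2$, the set $K_i$ is within $2\delta$ of $B(P_i)$, so it is light by Lemma 8. By Lemma 7, $K_1\cup K_2$ is light. This set is within $2\delta$ of $B(P)$, which is therefore light as well.

At the root we obtain a certificate for $\mathcal E$. There are fewer than $2m^d$ clusters, each requiring $O(|\mathcal E|)$ uses of Lemma 7. Each use takes two minimum cuts and adds a bounded number of nodes to the trees it joins. □

*Proof of Theorem 1.* Given $\varepsilon'\in(0,1]$, choose $\lambda$ by Proposition 3, and then $m$ large enough for Propositions 2 and 3. For $N$ above a threshold depending only on $d,\Lambda,\varepsilon'$, they give

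$$\left|\frac{\omega(G)}{N^{d-1}}-\Omega_{\lambda,m}(G)\right|\le\varepsilon',\tag{3}$$

together with a triangulation of width at most $\omega(G)+2\varepsilon'N^{d-1}$. By Proposition 1 this is at most $(1+\varepsilon)\omega(G)$ when $\varepsilon'$ is small enough. Below the threshold the network has bounded size, and we use exhaustive search. □

Figure 1 summarizes the algorithm.

```
Require: a lattice network and a precision ε
Ensure:  an elimination order of width at most (1+ε) ω(G)
  choose λ and m; if N is small, search exhaustively
  for each union P of blocks do
    compute F(P) and B(P) by a minimum s–t cut
  select the hierarchy of blocks of least maximum cost
  for each cluster P, from the leaves upwards, do
    build a certificate for B(P) (Lemmas 4, 7 and 8)
  return an elimination order of the last certificate
```

Figure 1: The approximation scheme.

## 5 Minimum interface triangulation

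We now fix a connected template. A *potential of slope* $p\in\mathbb R^d$ is a real function $u$ on the elements of $G_\infty$ such that $u(e+z)=u(e)+p\cdot z$ for all $z\in\mathbb Z^d$. Let $\operatorname{osc}_vu$ be the maximum minus the minimum of $u$ over the elements containing $v$. Define

$$\varphi(p)=\min_{u\text{ of slope }p}\ \sum_{v\text{ at site }0}w(v)\operatorname{osc}_vu,\qquad\kappa_i=\min\{\varphi(p):p_i=1\}.$$

Call a translation class of elements a *type*. A potential is determined by its slope and one value per type, so both minima are linear programs of size polynomial in the template. Programs of this kind go back to the periodic flows of Orlin (1983).

The function $\varphi$ is convex, and $\varphi(tp)=|t|\varphi(p)$. By connectivity, a potential without oscillation is constant. Hence $\kappa_i>0$, and

$$\varphi(p)\ge\max_i\kappa_i|p_i|.\tag{4}$$

Merging boxes with sides $a_1,\dots,a_d$ into single sites replaces $\varphi$ by

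$$\varphi_a(p)=a_1\cdots a_d\ \varphi(p_1/a_1,\dots,p_d/a_d).\tag{5}$$

One inequality holds because an old potential is also a new one. For the other, average a new potential over its translates by the vectors of a box.

Finally, let $Y_1,\dots,Y_d$ be independent and uniform on $[-\frac12,\frac12]$. Let $\Gamma(\kappa)$ be the density at 0 of $\sum_iY_i/\kappa_i$, that is,

$$\Gamma(\kappa)=\kappa_1\Pr\Big[\,\Big|\sum_{i\ge2}Y_i/\kappa_i\Big|\le\frac1{2\kappa_1}\Big].\tag{6}$$

This function is symmetric, continuous and homogeneous of degree one. It is nondecreasing in each $\kappa_i$, because the sum of the other terms has a symmetric unimodal density.

**Theorem 2.** *For every connected template of dimension $d\ge2$, we have $I_i(N)/N^{d-1}\to\kappa_i$ for each $i$. The limit $\tau=\lim\omega(G_N)/N^{d-1}$ exists, and*

$$\Gamma(\kappa_1,\dots,\kappa_d)\le\tau\le\min_i\kappa_i.$$

*For every positive vector $\kappa$ whose coordinates have rational ratios, some connected template with real weights has these constants and attains the lower bound.*

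We prove the upper bound by sliding an interface. For the lower bound, we show that $\tau$ is monotone in $\varphi$, and then use (4) to compare every template with a grid.

### 5.1 Sliding the interface

The order MIN-ELIM of Chopin and Wuillemin (2010) moves a minimum interface forward one slice at a time and eliminates the variables left behind. It leaves the order within each step free. Sorting along another axis is enough for our purpose.

**Proposition 4.** *We have $I_i(N)\le\kappa_iN^{d-1}$. Moreover, a minimum interface along axis $i$ yields a MIN-ELIM order of $G_N$ of width at most $I_i(N)+CN^{d-2}$.*

*Proof.* Call a set of elements of the cylinder a *past* if it contains all elements with $x_i$ small enough and none with $x_i$ large enough. The boundary of a past is an interface. Conversely, every interface contains the boundary of a past: delete the interface, and take the elements that meet a variable still reachable from the far past. So $I_i(N)$ is the least boundary weight of a past.

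Let $u$ attain $\kappa_i$. Each set $\{u\le t\}$ is a past. Since $u$ increases by one per slice, the average boundary weight over $t\in[0,1)$ is the sum of $w(v)\operatorname{osc}_vu$ over one slice, with oscillations taken in the cylinder. This is at most $\kappa_iN^{d-1}$.

Now let $B$ be an optimal past, and let $\sigma$ be the unit shift along axis $i$. By submodularity, a union of two optimal pasts is optimal. The union $\bigcup_{t\ge0}\sigma^{-t}B$ reduces to finitely many terms, so after replacing $B$ by it we have $B\subseteq\sigma B$. Then $D=\sigma B\setminus B$ contains exactly one element of each $\sigma$-orbit.

List $D$ by increasing $x_j$, for some $j\ne i$, and let $H$ be an initial segment. At most $CN^{d-2}$ variables occur both in $H$ and in $D\setminus H$. At every other variable, the pasts $B\cup H$ and $B\cup(D\setminus H)$ agree with $B$ and $\sigma B$ in some order. Their boundary weights thus sum to at most $2I_i(N)+CN^{d-2}$. Each is at least $I_i(N)$, so each is at most $I_i(N)+CN^{d-2}$.

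Repeat the list in every translate of $D$, and eliminate each variable when its last element is listed. When an element $e$ is added to the current past $S$, the cliques created lie in $\partial S\cup e$. Restricting this order to $G_N$ proves the claim. □

### 5.2 Comparing two templates

The next lemma is a homogenization statement of a familiar kind (Braides and Piatnitski, 2013; Chambolle and Kreutz, 2023). We include a proof for vertex cuts.

**Lemma 9.** *Fix $\lambda$ and $m$. Let $A$ be a union of some of the $m^d$ equal subcubes of $[0,1]^d$, and let $A_N$ be the corresponding union of blocks of $G_N$. Then*

$$F(A_N)\longrightarrow\inf_u\int_{[0,1]^d}\big(\varphi(\nabla u)+\lambda|u-\mathbf 1_A|\big),$$

*where $u$ ranges over Lipschitz functions.*

*Proof.* *Upper bound.* By density, we may take $u$ continuous and affine on each simplex of a finite triangulation of the cube. For a simplex on which the gradient is $p$, write an optimal potential as $p\cdot x+\chi(j)$, where $x$ is the site of an element and $j$ its type. If $x/N$ lies in this simplex, give the element the value $u_N=u(x/N)+\chi(j)/N$.

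All oscillations are $O(1/N)$, and only $O(N^{d-1})$ variables lie next to a face of a simplex. Hence

$$N^{1-d}\sum_vw(v)\operatorname{osc}_vu_N+\frac\lambda{|\mathcal E|}\sum_e|u_N(e)-\mathbf 1_{A_N}(e)|$$

converges to the integral for $u$. For $t$ uniform in $(0,1)$ and $B=\{u_N>t\}$, this expression bounds the expectation of $c(\partial B)+\lambda\operatorname{dist}(A_N,B)$. It therefore bounds $F(A_N)$.

*Lower bound.* Pass to a subsequence along which $F(A_N)$ tends to its lower limit, and let $B_N$ be optimal. Then $c(\partial B_N)\le\lambda$. In the site colouring of $(\bar B_N,B_N,\emptyset)$, the region of colour 2, rescaled by $1/N$, has bounded perimeter by (1). By compactness for sets of bounded perimeter, its indicator converges in $L^1$ along a further subsequence to some function $u$.

By Lemma 1, the rescaled indicator of $B_N$ on each type has the same limit $u$. In particular, $\operatorname{dist}(A_N,B_N)\to\int|u-\mathbf 1_A|$.

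Let $\psi$ be a smooth probability density supported in $[-\rho,\rho]^d$, and set

$$u_N(e)=N^{-d}\sum_{z\in\mathbb Z^d}\psi(z/N)\,\mathbf 1_{B_N}(e-z).$$

On the element of type $j$ at site $x$, this equals $f_{j,N}(x/N)$, where

$$f_{j,N}(y)=N^{-d}\sum_{x'}\psi(y-x'/N)\,\mathbf 1_{B_N}(j,x').$$

The functions $f_{j,N}$ and their gradients converge uniformly to $\psi*u$ and its gradient. Fix a site $x$ and let $p=\nabla(\psi*u)(x/N)$. On the elements within distance 1 of $x$, the function $u_N$ differs by $o(1/N)$, uniformly in $x$, from

$$(j,x+z)\mapsto f_{j,N}(x/N)+p\cdot z/N.$$

This is a potential of slope $p/N$. Consequently

$$\sum_{v\text{ at }x}w(v)\operatorname{osc}_vu_N\ge\frac{\varphi(p)-o(1)}N.$$

On the other hand, for $x/N\in K_\rho=[2\rho,1-2\rho]^d$ and large $N$, convexity gives

$$\operatorname{osc}_vu_N\le N^{-d}\sum_z\psi(z/N)\,[v-z\in\partial B_N].$$

Summing over these sites, we obtain $\int_{K_\rho}\varphi(\nabla(\psi*u))\le\liminf c(\partial B_N)$. Dilate $K_\rho$ onto the unit cube. This turns $\psi*u$ into an admissible function and multiplies the last integral by $(1-4\rho)^{1-d}$. As $\rho\to0$, these functions tend to $u$ in $L^1$, which gives the lower bound. □

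**Proposition 5.** *The limit $\tau$ exists for every connected template. If two connected templates of the same dimension satisfy $\varphi\ge t\varphi'$ for some $t>0$, then $\tau\ge t\tau'$.*

*Proof.* Scaling the weights scales both $\varphi$ and $\omega$, so we may take $t=1$. Choose $\Lambda$ valid for both templates. Given $\varepsilon'$, choose $\lambda,m$ as in (3).

For large $N$, all $m^d$ blocks are nonempty. Then $\Omega_{\lambda,m}(G_N)$ is a fixed continuous nondecreasing function of the finitely many values $F(A_N)$. By Lemma 9 it converges, and its limit is nondecreasing in $\varphi$. By (3), all limit points of $\omega(G_N)/N^{d-1}$ are within $\varepsilon'$ of this limit. Let $\varepsilon'\to0$. □

### 5.3 The extremal templates

Consider the grid on $[a_1N]\times\dots\times[a_dN]$, with unit weights and lattice edges. Here the $a_i$ are fixed positive integers. Its *layer* $r$ is the set of points with coordinate sum $r$.

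We use the vertex-isoperimetric theorem for products of paths (Bollobás and Leader, 1991a; Moghadam, 2005; see also Otachi and Suda, 2011). Among sets of a given size, the number of outside neighbours is minimized by a set made of all layers below some $r$ and part of layer $r$.

**Lemma 10.** *Let $\kappa^a_i=\prod_{j\ne i}a_j$. The template of this grid has constants $\kappa_i=\kappa_i^a$. It satisfies $\varphi(p)\le\max_i\kappa^a_i|p_i|$ and $\tau=\Gamma(\kappa^a)$.*

*Proof.* When all $a_i=1$, assign to each element the scalar product of $p$ with its midpoint. This gives $\varphi(p)\le\max_i|p_i|$, and (5) gives the general bound. Disjoint lines along axis $i$ show that $I_i(N)\ge\kappa_i^aN^{d-1}$. With Proposition 4, this gives $\kappa_i=\kappa_i^a$.

Let $n$ be the number of points, $\ell_r$ the size of layer $r$, and $\ell^*$ the size of a middle layer. The sequence $(\ell_r)$ is a convolution of constant sequences, so it is symmetric and log-concave. A Riemann sum in (6) gives $\ell^*=(\Gamma(\kappa^a)+o(1))N^{d-1}$. Translation by the first unit vector matches layer $r$ with layer $r+1$, up to $O(N^{d-2})$ points.

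For the upper bound, eliminate layer by layer, and within a layer by increasing $x_1$. By this matching, the eliminated set always has at most $\ell^*+O(N^{d-2})$ outside neighbours. So $\tau\le\Gamma(\kappa^a)$.

For the lower bound, put $b_r=\ell_0+\dots+\ell_r$. Log-concavity makes $\ell_r/b_r$ nonincreasing. Let $0<|S|\le n/2$, and choose $r$ with $b_{r-1}<|S|\le b_r$. By the isoperimetric theorem and the matching, the number of outside neighbours of $S$ is at least

$$\ell_r-O(N^{d-2})\ \ge\ \frac{\ell^*|S|}{n/2+\ell^*}-O(N^{d-2}).\tag{7}$$

In a hierarchy satisfying (2), take a minimal cluster that contains more than half of the elements $\{v\}$. Each of the three parts of its split contains at most half of them. Apply Lemma 4(a) to this split, and let $S_k$ be the set of variables all of whose elements lie in $B_k$.

Then $|S_k|\le n/2$, and the outside neighbours of $S_k$ lie in $\partial B_k$. A variable $v$ belongs to some $S_k$ unless it is in some $\partial B_k$ or $\{v\}$ is in no $B_k$. Hence $\sum_k|S_k|\ge(1-C\delta-o(1))n$. Summing (7) over the three sets gives

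$$2\omega(G_N)+3\delta N^{d-1}\ge\sum_k|\partial B_k|\ge(2-C\delta-o(1))\,\ell^*.$$

Let $N\to\infty$ and then $\delta\to0$. □

*Proof of Theorem 2.* The limit $\tau$ exists by Proposition 5. By Proposition 4,

$$\tau\le\liminf\frac{I_i(N)}{N^{d-1}}\le\limsup\frac{I_i(N)}{N^{d-1}}\le\kappa_i.\tag{8}$$

Choose integers $a_i$ and a real $t>0$ so that $t\kappa^a\le\kappa$ coordinatewise, with $t\kappa^a$ as close to $\kappa$ as we wish. By (4) and Lemma 10, $\varphi$ is at least $t$ times the function $\varphi$ of the corresponding grid. Proposition 5 gives $\tau\ge\Gamma(t\kappa^a)$, and continuity gives $\tau\ge\Gamma(\kappa)$. When the $\kappa_i$ have rational ratios we can arrange $t\kappa^a=\kappa$, and the grid with all weights equal to $t$ attains the bound.

It remains to identify the limit of $I_i(N)/N^{d-1}$. Merge sites in groups of $q$ along axis $i$. The cylinder along this axis is unchanged. By (5), $\kappa_i$ is unchanged and each other $\kappa_j$ is multiplied by $q$. For large $q$, formula (6) shows that $\Gamma$ of the new constants equals $\kappa_i$. So the new template has $\tau=\kappa_i$, and (8) applied to it gives the limit. □

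**Corollary 1.** *Fix a connected template of dimension $d\ge2$, and number the axes so that $\kappa_1$ is smallest. Let $c_d=\Gamma(1,\dots,1)$. As $N\to\infty$, the order of Proposition 4 along axis 1 has width at most*

$$\big(1/c_d+o(1)\big)\,\omega(G_N).$$

*If $1/\kappa_1\ge\sum_{i\ge2}1/\kappa_i$, its width is $(1+o(1))\,\omega(G_N)$ and $\tau=\kappa_1$. This condition always holds when $d=2$.*

*Proof.* Monotonicity and homogeneity give $\Gamma(\kappa)\ge c_d\kappa_1$. Under the stated condition, the probability in (6) equals 1. Both claims now follow from Theorem 2 and Proposition 4. □

*Remark.* The ratios for $d=2,3,4$ are $1$, $4/3$ and $3/2$. They are attained on the cubic grid. There a flat slice is a minimum interface, and sliding it creates a clique of $N^{d-1}$ variables, whereas the optimum is $(c_d+o(1))N^{d-1}$.

## 6 Conclusion

We have shown that minimum cuts suffice to triangulate locally connected lattice networks of fixed dimension $d\ge2$ with width within $1+\varepsilon$ of the optimum. For connected templates, we have also determined how much information the $d$ minimum interfaces give about the optimal width. With one time axis and one space axis they determine its leading term, which can therefore be computed by linear programming.

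These guarantees concern the exponent of the cost of inference. The constants of the approximation scheme are very large, and we make no claim about its practical speed. The order of Corollary 1, in contrast, needs only a minimum interface and a sort. We do not know whether, for every connected template with $d\ge3$, some sweep by a single curved boundary is asymptotically as good as the best junction tree.
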